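# A short proof of the stability radius formula for vector 0-1 programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a multiple objective linear 0-1 program whose objective coefficients, constraint coefficients and right-hand sides are perturbed independently in the maximum norm. We give a short, self-contained proof of the known formula for the stability radius of a Pareto optimum. The same argument gives the quasi-stability radius, the known bounds on the stability radius of the problem, and the value of that radius when the Pareto set is one point or the whole cube. We also treat absolute values of linear objectives and quadratic objectives. In each of these two cases, a quantity defined in the 2008 report of Emelichev and Podkopaev has to be corrected.

*Keywords:* 0-1 programming, vector optimization, stability radius.

## 0 Introduction

The data of a discrete decision model are rarely exact, so one wants to know how large an error a solution can tolerate. The stability radius measures this. Results for a single objective are surveyed by Sotskov, Leontiev and Gordeev [15]. For several linear objectives and a fixed feasible set, Emelichev and Kuzmin [6] found the radius of a Pareto optimum in any monotone norm. Gurevsky and Emelichev [10] studied perturbations of objectives that are absolute values of linear functions.

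If the constraints are perturbed too, a solution can become infeasible and new competitors can appear. Leontiev and Mamutov [11] considered this situation for one objective. The vector case was studied by Emelichev and Krichko [3, 4] and by Emelichev, Krichko and Podkopaev [5]. Emelichev and Podkopaev [7] derived the linear results from a common system of lemmas and extended them to two nonlinear objectives. Their basic result is the formula for the radius of a Pareto optimum, Theorem 1 below. Its proof in [7] rests on seven lemmas (1, 2, 4, 5, 7, 10 and 12), each evaluating an infimum over perturbations. The whole linear theory there uses thirteen.

This note needs none of those intermediate infima. We regard the quantities in the formula as signed margins and evaluate them on the *perturbed* data. A perturbation of size $t$ moves each margin by at most $t$, and explicit perturbations move the relevant margins by exactly $t$. Theorem 1 can then be read off from signs, with feasible and infeasible competitors handled together. For absolute value objectives, a distance to two hyperplanes replaces the four-case construction of [7, Appendix 2].

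The linear results are not new, and neither are the ingredients.

- The use of Hölder's inequality is standard; see [6, 15] and Friedlander [9, Lemma 2.2].
- The perturbation with entries $\pm t$ occurs in [2] and in [7, formula (40)]. It is the worst scenario of interval optimization [13].
- Normalized residuals go back at least to Oettli and Prager [12].
- Measuring a logical condition by minima and maxima of signed margins is familiar from Fainekos and Pappas [8].

The contribution is the shorter argument, together with two corrections in Section 3. All comparisons of proofs, and both corrections, refer to the 2008 report [7]. I have not examined its journal version or the full texts of [3–6, 10, 11]. No result from the literature is used in the proofs.

Sub-sections 0.1 and 0.2 give the definitions. Section 1 contains the only lemma needed for linear objectives, and Section 2 proves Theorems 1–4 and Corollary 1 of [7] under the same numbers. Section 3 treats nonlinear objectives, and Section 4 comments on computation.

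### 0.1 The problem and its perturbations

Put $\mathbf E=\{0,1\}$ and $N_d=\{1,\dots,d\}$. Let $k,m\ge1$ and $n\ge2$. Given $C\in\mathbf R^{k\times n}$, $A\in\mathbf R^{m\times n}$ and $b\in\mathbf R^m$, consider the problem

$$Cx\to\max,\qquad Ax\le b,\quad x\in\mathbf E^n. \tag{1}$$

Its feasible set $X$ is assumed nonempty. We write $A_i$ and $C_i$ for rows. The letters $x,y,z$ always denote elements of $\mathbf E^n$.

A vector $x$ *dominates* $y$ if $Cx\ge Cy$ and $Cx\ne Cy$. The *Pareto set* $P$ consists of the feasible vectors that no feasible vector dominates. Domination is a strict partial order on a finite set, so every feasible vector outside $P$ is dominated by a member of $P$. Hence the Pareto set is empty only when the feasible set is. It equals $\{x\}$ exactly when $x$ is feasible and dominates all other feasible vectors.

A *perturbation* $\omega=(A',b',C')$ replaces the data by $(A+A',\,b+b',\,C+C')$. The Pareto set of the resulting problem, possibly empty, is denoted by $P(\omega)$.

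### 0.2 Stability radii

For a vector or an array, let $\|\cdot\|$ be the largest absolute value of an entry and $\|\cdot\|_*$ the sum of the absolute values. The size of a perturbation is

$$r(\omega)=\max\{\|A'\|,\|b'\|,\|C'\|\}.$$

An infimum or minimum over the empty set is $+\infty$.

**Definition.** The *stability radius of $x\in P$*, the *stability radius of the problem* and the *quasi-stability radius of the problem* are, respectively,

$$
\begin{aligned}
\rho(x)&=\inf\{r(\omega): x\notin P(\omega)\},\\
\rho_1&=\inf\{r(\omega): P(\omega)\not\subseteq P\ \text{ or }\ P(\omega)=\emptyset\},\\
\rho_2&=\inf\{r(\omega): P\not\subseteq P(\omega)\}.
\end{aligned}
$$

## 1 A supplementary statement

Define the following *margins*, where $x\neq y$ in $\mu_i$ and $\beta^{(s)}$:

$$\alpha(y)=\min_{i\in N_m}\frac{b_i-A_iy}{\|y\|_*+1},\qquad \mu_i(x,y)=\frac{C_i(x-y)}{\|x-y\|_*},$$

$$\beta^{(1)}(x,y)=\max_{i\in N_k}\mu_i(x,y),\qquad \beta^{(2)}(x,y)=\min_{i\in N_k}\mu_i(x,y). \tag{2}$$

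Directly from the definitions, for any data:

- $y$ is feasible if and only if $\alpha(y)\ge0$;
- $y$ dominates $x$ if $\beta^{(1)}(x,y)<0$, and does not if $\beta^{(1)}(x,y)>0$;
- $x$ dominates $y$ if $\beta^{(2)}(x,y)>0$, and does not if $\beta^{(2)}(x,y)<0$.

For $u,v\in\mathbf R$ and $z\in\mathbf E^n$, let $\omega(u,v,z)$ be the perturbation given by

$$a'_{ij}=-u,\qquad b'_i=u,\qquad c'_{ij}=v(1-2z_j)\qquad\text{for all } i,j.$$

Its size is $\max\{|u|,|v|\}$. For $u,v>0$ it relaxes the constraints and turns every objective against $z$.

**Lemma 1.** *(a) A perturbation $\omega$ changes each margin by at most $r(\omega)$.*

*(b) The perturbation $\omega(u,v,z)$ adds $u$ to every $\alpha(y)$. For every $y\ne z$, it subtracts $v$ from $\mu_i(z,y)$ and $\beta^{(s)}(z,y)$, and adds $v$ to $\mu_i(y,z)$ and $\beta^{(s)}(y,z)$.*

**Proof.** The changes in the numerators satisfy

$$|b'_i-A'_iy|\le r(\omega)(\|y\|_*+1),\qquad |C'_i(x-y)|\le r(\omega)\|x-y\|_*.$$

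For $\omega(u,v,z)$, since $(1-2z_j)(y_j-z_j)=|y_j-z_j|$, we have

$$b'_i-A'_iy=u(\|y\|_*+1),\qquad C'_i(y-z)=v\|y-z\|_*.$$

Divide by the denominators and take minima or maxima over $i$. $\square$

## 2 Stability radii for linear objective functions

For $x\in P$ and $s\in\{1,2\}$, put

$$\gamma^{(s)}(x)=\min_{y\notin X}\max\{-\alpha(y),\beta^{(s)}(x,y)\},\qquad \delta^{(s)}(x)=\min_{y\in X\setminus\{x\}}\beta^{(s)}(x,y).$$

**Theorem 1** ([3, 7]). *For every $x\in P$,*

$$\rho(x)=\min\{\alpha(x),\gamma^{(1)}(x),\delta^{(1)}(x)\}.$$

**Proof.** A feasible $y\ne x$ has $-\alpha(y)\le0\le\beta^{(1)}(x,y)$, and an infeasible $y$ has $-\alpha(y)>0$. So the right-hand side is nonnegative and equals

$$\psi=\min\Big\{\alpha(x),\ \min_{y\ne x}\max\{-\alpha(y),\beta^{(1)}(x,y)\}\Big\}. \tag{3}$$

Let $r(\omega)<\psi$. By Lemma 1(a), the perturbed data satisfy $\alpha(x)>0$, and for each $y\ne x$ they satisfy $\alpha(y)<0$ or $\beta^{(1)}(x,y)>0$. Thus $x$ is feasible and no feasible vector dominates it. Hence $\rho(x)\ge\psi$.

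Let $t>\psi$, and apply Lemma 1(b). If $t>\alpha(x)$, then $\omega(-t,0,x)$ makes $x$ infeasible. Otherwise some $y\ne x$ has $t>-\alpha(y)$ and $t>\beta^{(1)}(x,y)$, and $\omega(t,t,x)$ makes $y$ a feasible vector dominating $x$. Both perturbations have size $t$. Hence $\rho(x)\le\psi$. $\square$

The inclusion $P\subseteq P(\omega)$ fails exactly when some $x\in P$ is not in $P(\omega)$. This gives the quasi-stability radius.

**Corollary 1.** $\displaystyle\rho_2=\min_{x\in P}\min\{\alpha(x),\gamma^{(1)}(x),\delta^{(1)}(x)\}$.

**Theorem 2** ([5, 7]). *If $P\ne\mathbf E^n$, then $\underline\psi\le\rho_1\le\overline\psi$, where*

$$\underline\psi=\max\Big\{0,\ \min_{y\notin P}\ \max_{x\in X\setminus\{y\}}\min\{\alpha(x),\beta^{(2)}(x,y)\}\Big\},$$

$$\overline\psi=\min_{y\notin P}\ \max_{x\ne y}\ \max\{-\alpha(y),\beta^{(2)}(x,y)\}.$$

**Proof.** Let $r(\omega)<\underline\psi$. By Lemma 1(a), for each $y\notin P$ there is an $x$ whose perturbed margins $\alpha(x)$ and $\beta^{(2)}(x,y)$ are positive. This $x$ is feasible and dominates $y$ in the perturbed problem. Hence $\emptyset\ne P(\omega)\subseteq P$.

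Every $y\notin P$ is infeasible or dominated, so $\overline\psi\ge0$. Let $t>\overline\psi$, and let $y$ attain the minimum in $\overline\psi$. By Lemma 1(b), the perturbation $\omega=\omega(t,-t,y)$ of size $t$ makes $\alpha(y)$ positive and every $\beta^{(2)}(x,y)$ negative. Hence $y\in P(\omega)\setminus P$. $\square$

**Theorem 3** ([5, 7]). *If $P=\mathbf E^n$, then $\rho_1=\max_y\alpha(y)$.*

**Proof.** Here $P(\omega)\subseteq P$ always holds, so only the loss of all feasible vectors matters. If $r(\omega)<\max_y\alpha(y)$, a maximizer of $\alpha$ remains feasible. If $t>\max_y\alpha(y)\ge0$, then $\omega(-t,0,z)$, for any $z$, makes every $\alpha(y)$ negative. $\square$

**Theorem 4** ([5, 7]). *If $P=\{x\}$, then*

$$\rho_1=\min\{\alpha(x),\gamma^{(2)}(x),\delta^{(2)}(x)\}.$$

**Proof.** Here $\rho_1=\inf\{r(\omega):P(\omega)\ne\{x\}\}$. Since $x$ dominates each feasible $y\ne x$, such a $y$ has $\beta^{(2)}(x,y)\ge0$. As before, the right-hand side is therefore the nonnegative number $\psi$ given by (3) with $\beta^{(2)}$ in place of $\beta^{(1)}$.

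If $r(\omega)<\psi$, then in the perturbed problem $x$ is feasible and each $y\ne x$ is infeasible or dominated by $x$. So $P(\omega)=\{x\}$.

If $t>\psi$, then either $\omega(-t,0,x)$ makes $x$ infeasible, or $\omega(t,t,x)$ makes some $y\ne x$ feasible and not dominated by $x$. In both cases the perturbed Pareto set differs from $\{x\}$. $\square$

## 3 Problems with nonlinear objectives

The constraints and the margin $\alpha$ stay as before. Domination, the Pareto set and the radii now refer to the new objectives.

### 3.1 Absolute values of linear functions

Let the objectives be $|C_1x|,\dots,|C_kx|$. Fix $x\ne y$. The set $T$ of rows $c$ with $|cx|=|cy|$ is the union of the hyperplanes $c(x-y)=0$ and $c(x+y)=0$.

For $w\neq0$ we have $|gw|\le\|g\|\,\|w\|_*$, with equality when $g$ is a multiple of the sign vector of $w$. So the distance from $c$ to the hyperplane orthogonal to $w$ is $|cw|/\|w\|_*$. The distance from $C_i$ to $T$ is therefore

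$$\xi_i=\min\left\{\frac{|C_i(x-y)|}{\|x-y\|_*},\ \frac{|C_i(x+y)|}{\|x+y\|_*}\right\}.$$

Put $\mu_i(x,y)=\xi_i$ if $|C_ix|\ge|C_iy|$, and $\mu_i(x,y)=-\xi_i$ otherwise. For $y\ne0$, define $\beta^{(1)}$ and $\beta^{(2)}$ by (2). For $y=0$, put

$$\beta^{(1)}(x,0)=+\infty,\qquad\beta^{(2)}(x,0)=\max_{i\in N_k}\xi_i.$$

Let $Q_1$ be the statement "$y$ does not dominate $x$", and $Q_2$ the statement "$x$ dominates $y$".

**Lemma 2.** *For $x\ne y$ and $s\in\{1,2\}$:*

*(a) if $Q_s$ holds for $C$, then $\beta^{(s)}(x,y)\ge0$;*

*(b) if $\|C'\|<\beta^{(s)}(x,y)$, then $Q_s$ holds for $C+C'$;*

*(c) if $t>\max\{0,\beta^{(s)}(x,y)\}$, then $Q_s$ fails for $C+C'$ for some $C'$ with $\|C'\|\le t$.*

**Proof.** Let $y=0$. Then $Q_1$ always holds, and $Q_2$ says that some row lies outside $T$. The smallest perturbation that moves all rows into $T$ has size $\max_i\xi_i$. This proves all three claims.

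Let $y\ne0$. Claim (a) holds because $\mu_i$ has the sign of $|C_ix|-|C_iy|$. If $\|C'\|<\mu_i$, the segment from $C_i$ to $C_i+C'_i$ misses $T$, so $|cx|-|cy|$ stays positive along it. This proves (b).

For (c), it suffices to move each row with $\mu_i<t$, by at most $t$, to a row $c$ with $|cy|>|cx|$. A row with $\mu_i<0$ needs no change. Otherwise, move it by $\mu_i$ to a nearest point $c^0\in T$. The nonzero 0-1 vector $y\neq x$ is not a multiple of $x$, so some row $e$ has $ex=0$ and $ey=1$. Take $\varepsilon>0$ with $\mu_i+\varepsilon\|e\|\le t$. For a suitable sign, $c=c^0\pm\varepsilon e$ satisfies

$$|cy|=|c^0y|+\varepsilon>|c^0x|=|cx|. \qquad\square$$

**Theorem 5.** *For the objectives $|C_ix|$ and the margins just defined, Theorems 1, 3, 4 and Corollary 1 hold. Theorem 2 holds with $\overline\psi$ replaced by $\min_{y\notin P}\max\{-\alpha(y),\|C\|\}$.*

**Proof.** In the proofs of Theorems 1 and 4, the objectives enter in three places.

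- Lemma 2(a) gives (3), its analogue for $\beta^{(2)}$, and $\psi\ge0$.
- Lemma 2(b) gives the lower bound.
- For the upper bound, replace the objective part of $\omega(t,t,x)$ by the matrix from Lemma 2(c).

Corollary 1 follows as before. The lower bound in Theorem 2 uses the objectives only through Lemma 2(b), and Theorem 3 does not use them.

Finally, let $y\notin P$ and $t>\max\{-\alpha(y),\|C\|\}$. Take $A',b'$ from $\omega(t,0,y)$ and put $C'=-C$. Then $y$ is feasible and all objectives vanish, so $y$ is Pareto optimal. Hence $\rho_1\le t$. $\square$

**Remark 1.** Replacing each $\beta^{(s)}$ by $\max\{0,\beta^{(s)}\}$ changes none of the formulae covered by Theorem 5. These truncated values are the quantities of [7, Sub-section 3.1], with one exception. For $y\ne0$, the report takes the minimum in $\beta^{(2)}$ only over those $i$ with $|C_ix|\ge|C_iy|$. That minimum can be positive although $x$ does not dominate $y$.

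The difference matters. Take the objectives $|3x_1-2x_2|$ and $|2x_1-3x_2|$ with the constraint $x_2\le0.9$. Then $P=\{(1,0)\}$, and $\alpha(1,0)=0.45$. For $x=(1,0)$ and $y=(0,0),(0,1),(1,1)$, the report's values of $\beta^{(2)}(x,y)$ are $3$, $1/2$ and $1/3$. Its versions of Theorem 4 and of $\underline\psi$ both give $1/3$. But raising the right-hand side by $0.1$ makes $(0,1)$ Pareto optimal, so $\rho_1\le0.1$. Theorem 5 gives $\rho_1=0.05$.

### 3.2 Quadratic functions

Let the objectives be $\langle D_ix,x\rangle$, $i\in N_k$, where all entries of the matrices $D_i\in\mathbf R^{n\times n}$ are perturbed independently. Following [7], put $\hat x=(x_jx_l)_{j,l\in N_n}\in\mathbf E^{n^2}$ and write $D_i$ as a row $\hat D_i$. Then $\langle D_ix,x\rangle=\hat D_i\hat x$, and $x\mapsto\hat x$ is injective because $x_jx_j=x_j$. For $x\ne y$, define

$$\mu_i(x,y)=\frac{\hat D_i(\hat x-\hat y)}{\|\hat x-\hat y\|_*}=\frac{\langle D_ix,x\rangle-\langle D_iy,y\rangle}{\|x\|_*^2+\|y\|_*^2-2\langle x,y\rangle^2}, \tag{4}$$

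and define $\beta^{(1)}$ and $\beta^{(2)}$ by (2).

**Theorem 6.** *For quadratic objectives and the margins (4), Theorems 1–4 and Corollary 1 hold.*

**Proof.** The three sign rules of Section 1 remain true. Let the objective rows of $\omega(u,v,z)$ have the entries $v(1-2z_jz_l)$. The proof of Lemma 1 then applies with $\hat x,\hat y,\hat z$ in its objective terms. Section 2 uses the objectives only through the sign rules and Lemma 1. $\square$

**Remark 2.** Formulae (32)–(33) of [7] have the numerator $\langle D_i(x-y),x-y\rangle$, and their fractions should be replaced by (4). For example, take $n=2$, the single objective $(x_1-x_2)^2$ and the constraint $0\cdot x\le1$. The optima $(1,0)$ and $(0,1)$ are tied, so $\rho((1,0))=0$. The printed formulae give $1/3$.

## 4 Algorithmic aspects. Discussion

The formula of Theorem 1 ranges over the whole cube. Its proof shows, however, that a given error level can be tested on a single perturbed problem.

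**Corollary 2.** *Let the objectives be linear, $x\in P$ and $t\ge0$. Then $x\in P(\omega)$ for all $\omega$ with $r(\omega)\le t$ if and only if $t\le\alpha(x)$ and $x\in P(\omega(t,t,x))$.*

**Proof.** For necessity, apply the hypothesis to $\omega(-t,0,x)$ and $\omega(t,t,x)$.

For sufficiency, let $r(\omega)\le t\le\alpha(x)$, so that $x$ remains feasible. By Lemma 1, $\omega(t,t,x)$ makes each $\alpha(y)$ at least as large as $\omega$ does, and each $\mu_i(x,y)$ at least as small. So a feasible vector dominating $x$ under $\omega$ would also be feasible and dominate $x$ under $\omega(t,t,x)$. $\square$

Thus $\rho(x)$ can be approximated by bisection on $[0,\alpha(x)]$, with one test of Pareto optimality per step. For perturbations of the objectives alone, related work includes Bitran [1] on interval coefficients, Chakravarti and Wagelmans [2] on the scalar radius, and Roland, De Smet and Figueira [14] on the vector radius. Each test is itself a 0-1 program, so this does not settle the question about polynomial algorithms raised in [7, Section 4].

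## References

[1] G.R. Bitran, Linear multiple objective problems with interval coefficients, *Management Science* 26 (1980) 694–706.

[2] N. Chakravarti, A. Wagelmans, Calculation of stability radii for combinatorial optimization problems, *Operations Research Letters* 23 (1998) 1–7.

[3] V.A. Emelichev, V.N. Krichko, On the stability of the Pareto optimum of a vector Boolean programming problem, *Discrete Math. Appl.* 9 (1999) 607–613.

[4] V.A. Emelichev, V.N. Krichko, Stability radius of an efficient solution to a vector quadratic problem of Boolean programming, *Comput. Math. Math. Phys.* 41 (2001) 322–326.

[5] V.A. Emelichev, V.N. Krichko, D.P. Podkopaev, On the stability radius of a vector problem of linear Boolean programming, *Discrete Math. Appl.* 10 (2000) 103–108.

[6] V.A. Emelichev, K.G. Kuzmin, A general approach to studying the stability of a Pareto optimal solution of a vector integer linear programming problem, *Discrete Math. Appl.* 17 (2007) 349–354.

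[7] V. Emelichev, D. Podkopaev, Quantitative stability analysis in vector problems of 0-1 programming, Research Report RB/44/2008, Systems Research Institute, Polish Academy of Sciences, Warsaw, 2008.

[8] G.E. Fainekos, G.J. Pappas, Robustness of temporal logic specifications for continuous-time signals, *Theoretical Computer Science* 410 (2009) 4262–4291.

[9] M.P. Friedlander, Smoothed analysis of stability radii over 0/1 polytopes, arXiv:2611.01584 (2026).

[10] E.E. Gurevsky, V.A. Emelichev, On stability of an efficient solution of a vector Boolean problem of maximisation of absolute values of linear functions, *Discrete Math. Appl.* 17 (2007) 231–236.

[11] V.K. Leontiev, K.Kh. Mamutov, Stability of solutions in problems of linear Boolean programming, *Zh. Vychisl. Mat. Mat. Fiz.* 28 (1988) 1475–1481.

[12] W. Oettli, W. Prager, Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides, *Numerische Mathematik* 6 (1964) 405–409.

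[13] A. Prolubnikov, The interval greedy algorithm for discrete optimization problems with interval objective function, arXiv:2003.01937 (2020).

[14] J. Roland, Y. De Smet, J.R. Figueira, On the calculation of stability radius for multi-objective combinatorial optimization problems by inverse optimization, *4OR* 10 (2012) 379–389.

[15] Yu.N. Sotskov, V.K. Leontiev, E.N. Gordeev, Some concepts of stability analysis in combinatorial optimization, *Discrete Appl. Math.* 58 (1995) 169–190.
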